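# Undamped Newton methods for monotone linear weighted complementarity problems: global convergence with positive weights and an obstruction at zero weight

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton methods for weighted complementarity problems are usually globalized by a line search or by following a path. We ask whether the complementarity function alone can do this work. For positive weights, we construct a function with locally Lipschitz gradient for which the classical Newton method, with unit steps, converges from every starting point on every solvable monotone linear problem. The local rate is quadratic. The function is independent of the matrices and the dimension, and the weights enter only by scaling. This is an existence result: the steps can be extremely short, and no efficiency is claimed. At zero weight, no such function exists among the semismooth functions whose gradient is locally Lipschitz away from the origin. As an application, the nonmonotone Barzilai–Borwein smoothing Newton method of Wu and Liu needs $\Omega(\rho^2)$ iterations on certain problems with a fixed symmetric positive-definite matrix and data of size $\rho$.

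**Keywords:** weighted complementarity problem; complementarity function; undamped Newton method; global convergence; cycling

**Mathematics Subject Classification:** 65K05, 90C33

## 1. Introduction

The linear complementarity problem (LCP) asks for $x,s\in\mathbb R^n_+$ with $s=Bx+q$ and $x\circ s=0$, where $\circ$ is the componentwise product. Potra [1] replaced zero by a weight vector $w\ge0$. The resulting linear weighted complementarity problem (LWCP) is

$$x\ge0,\quad s\ge0,\quad Px+Qs+Ry=a,\quad x\circ s=w,\tag{1.1}$$

with $P,Q\in\mathbb R^{(n+m)\times n}$ and $R\in\mathbb R^{(n+m)\times m}$. The case $w>0$ includes the computation of weighted centers of linear and convex quadratic programs.

A complementarity function turns (1.1) into a square system of equations. Wu and Liu [2] use

$$\phi_{\tau,w}(x,s)=x+s-\sqrt{(x-s)^2+2\tau xs+(4-2\tau)w},\qquad 0\le\tau<2,\tag{1.2}$$

a weighted form of the Kanzow–Kleinmichel family [3]. Their nonmonotone Barzilai–Borwein Newton method (NBB) builds on [4]. It tests the full step first and is designed to reduce the work that follows a rejection. In their experiments, the number of rejections depends strongly on $\tau$. This suggests a question: *is there a complementarity function for which the full step never has to be rejected, and does the answer depend on the weight?*

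The published global results for unit steps that we know require special matrices, such as M-matrices and their perturbations [5], or a norm condition [6]. Without such conditions, piecewise linear Newton methods can cycle for P-matrices [7] and even for symmetric positive-definite matrices [8]. Methods for general monotone or convex problems coordinate the components through a common step length or a moving target [2, 4, 9–11]. Nonlinear transformations have also been used to enlarge the region of convergence of Newton's method [12]. Table 1 compares the main mechanisms.

**Table 1.** Sources of global convergence.

| Method | Problem class | Mechanism |
|---|---|---|
| Active set [5] | LCP, M-matrix | Sign structure of the matrix |
| Full-step interior point [9] | Monotone LWCP | Interior start and moving target |
| Log-domain Newton [10] | Centers of convex quadratic programs | Common step length |
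| NBB [2] | Monotone, bounded level set | Smoothing and line search |
| This paper | Solvable monotone LWCP, $w>0$ | The complementarity function alone |

Our contributions are the following.

- For $w>0$, one function makes the undamped Newton method well defined everywhere, globally convergent, and locally quadratically convergent on all solvable monotone LWCPs. With constants depending only on $\kappa$, the same holds for $P_*(\kappa)$ problems (Theorem 4.1). To our knowledge, no function with this property was known.
- For $w=0$, every function that is regular in the sense of Definition 2.1 fails on some positive-definite LCP (Theorem 5.1). Within this class, the answer to the question is therefore affirmative exactly when the weight is positive.
- No member of (1.2) has the property, whatever the weight. On the corresponding examples, NBB accepts $\Omega(\rho^2)$ consecutive full steps without approaching the solution (Theorem 5.2).

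Section 2 fixes the notation. Section 3 defines the function and the algorithm, and Section 4 proves convergence. Section 5 contains the counterexamples, and Section 6 lists open questions.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$. A matrix $B$, not necessarily symmetric, is positive definite if $B+B^\top$ is.

**Assumption 2.1.** The matrix $R$ has rank $m$, and $P\Delta x+Q\Delta s+R\Delta y=0$ implies

$$\sum_i\Delta x_i\Delta s_i\ge-4\kappa\sum_i(\Delta x_i\Delta s_i)_+.\tag{2.1}$$

Here $\kappa\ge0$ is fixed, and (2.1) is the $P_*(\kappa)$ condition of [13]. For $\kappa=0$ we call the problem *monotone*. This is the rank–monotonicity assumption of [2].

**Definition 2.1.** A *complementarity function* for a scalar weight $w\ge0$ is a function $\phi:\mathbb R^2\to\mathbb R$ with zero set $\{x\ge0,\ s\ge0,\ xs=w\}$. It is *regular* if it is locally Lipschitz, has a locally Lipschitz gradient on $\mathbb R^2\setminus\{0\}$, and is semismooth at the origin [14].

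The only consequence of semismoothness that we use is $\phi(p)-\phi(0)-\nabla\phi(p)\cdot p=o(|p|)$ as $p\to0$.

**Definition 2.2.** If $\nabla\phi(p)\ne0$, the *Newton line* of $p=(x,s)$ is

$$\mathcal L(p)=\{p+\Delta:\ \phi(p)+\nabla\phi(p)\cdot\Delta=0\}.$$

If $\phi_x,\phi_s>0$ at $p$, we also put

$$\eta(p)^2=\frac{\phi^2}{\phi_x\phi_s},\qquad \|\Delta\|_p^2=\frac{\phi_x}{\phi_s}\Delta x^2+\frac{\phi_s}{\phi_x}\Delta s^2.$$

This is the usual scaling of interior-point analysis [13]. For $p+\Delta\in\mathcal L(p)$, squaring the equation of the line and using $2\Delta x\Delta s\le\|\Delta\|_p^2$ gives

$$\|\Delta\|_p^2=\eta^2-2\Delta x\Delta s,\qquad \Delta x\Delta s\le\tfrac14\eta^2,\qquad \eta^2\le2\|\Delta\|_p^2.\tag{2.2}$$

## 3. An undamped Newton algorithm and its well-definedness

### 3.1. A complementarity function for weight one

For $p=(x,s)$, let

$$t=x+s,\quad u=x-s,\quad r=\sqrt{u^2+4},\quad T=1+t_+,\quad f=\sqrt{x_+s_+}-1.$$

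The required zero set is $\mathcal Z=\{t=r\}$. We say that $p$ is *below* if $t<r$ and *above* if $t>r$. The latter is equivalent to $f>0$. On the open positive quadrant, let $v=\frac12\log(x/s)$.

Fix an even integer $\nu\ge4$, put $j=\nu^2$, and let $K\ge2^j$. Throughout Sections 3 and 4, $C$ denotes an absolute constant and $C_\nu$ a constant depending only on $\nu$. The parameter $K$ is taken sufficiently large in terms of $\nu$. Define

$$D=1-\frac{t_+^2}{r^2},\qquad h=\frac1{\nu(1+t_+^2)},\qquad E=D+h,$$

$$\Gamma(t)=1+\nu\int_0^t(1+|\xi|)^{\nu-1}d\xi,\qquad G=K\,\Gamma(t)E^{-j}.$$

Let $c(v)$ be the value of $8t^{-2}e^{-G}$ at $(e^v,e^{-v})\in\mathcal Z$. Our function is

$$\Phi(p)=\begin{cases}-De^{-G},&t\le r,\\ c(v)f+f^2,&t>r.\end{cases}\tag{3.1}$$

The factor $e^{-G}$ brings the Newton line close to $p$. It does not act as a step length, because the coupling between components can still move a pair far along its line. The form of $G$ is chosen to control the effect of that motion.

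To compute derivatives, put

$$\chi=\frac{2t_+}{r^2},\qquad\omega=\frac{t_+u}{r^2},\qquad\ell=\sqrt{1-\omega^2}\qquad(t\le r).$$

Direct calculation gives

$$-\nabla D\cdot\Delta=\chi(\Delta t-\omega\Delta u),\quad \ell^2=D+\chi^2,\quad \chi t_+=2(1-D),\quad t-\omega u\le2\chi.\tag{3.2}$$

**Lemma 3.1.** *The function $\Phi$ has zero set $\mathcal Z$ and a locally Lipschitz gradient on $\mathbb R^2$. Both partial derivatives are positive everywhere.*

*Proof.* The function is negative below, zero on $\mathcal Z$, and positive above. Each formula has a locally Lipschitz gradient near the closure of its region. On the positive quadrant, $D=-4f(2+f)/r^2$. Thus both formulas have gradient $c(v)\nabla f>0$ on $\mathcal Z$, which proves the regularity.

Below, $\Phi=-e^{-g}$ with $g=G-\log D$. Regarding $G$ as a function of $(t,D)$, we obtain

$$\nabla g\cdot\Delta=g_1\Delta t+g_2(\Delta t-\omega\Delta u),\qquad g_1=\partial_tG>0,\quad g_2=\chi\Big(\frac{jG}E+\frac1D\Big)\ge0.\tag{3.3}$$

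Since $|\omega|<1$, both partial derivatives are positive.

Along $\mathcal Z$ we have $t=2\cosh v$, $|dt/dv|\le t$, and $G=KT^\nu h^{-j}\ge K$. Hence

$$|c'|\le(2+3jG)c\le4jGc\le8j/K.\tag{3.4}$$

Above, put $\lambda=f/(c+2f)\le\frac12$ and $\iota=\lambda c'/(1+f)$. Then

$$\nabla\Phi=\frac{(c+2f)(1+f)}2\Big(\frac{1+\iota}x,\frac{1-\iota}s\Big),\tag{3.5}$$

and $|\iota|\le\frac13$ by (3.4). □

### 3.2. The algorithm and its well-definedness

Let $w>0$, $z=(x,s,y)$, and $p_i=(x_i,s_i)/\sqrt{w_i}$. The solutions of (1.1) are the zeros of

$$\Psi(z)=\big(Px+Qs+Ry-a,\ \Phi(p_1),\dots,\Phi(p_n)\big).$$

**Algorithm 3.1.** Choose any $z^0\in\mathbb R^{2n+m}$. For $k=0,1,\dots$, set

$$z^{k+1}=z^k-\Psi'(z^k)^{-1}\Psi(z^k).$$

**Theorem 3.1.** *Under Assumption 2.1, $\Psi'(z)$ is nonsingular for every $z$.*

*Proof.* A null vector satisfies $\Phi_x(p_i)\Delta x_i+\Phi_s(p_i)\Delta s_i=0$. Hence $\Delta x_i\Delta s_i<0$ unless both factors vanish. Inequality (2.1) forces $\Delta x=\Delta s=0$, and the rank condition gives $\Delta y=0$. □

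## 4. Convergence analysis

We first construct a potential for a single pair that controls every point of its Newton line. Assumption 2.1 then allows us to sum over the pairs.

### 4.1. A descent inequality for one pair

Define

$$\Lambda(t)=\frac1\nu\int_t^\infty(1+|\xi|)^{1-\nu}d\xi,\qquad W=K^{-1}\Lambda(t)DE^j,\qquad V=W_++\sqrt\nu\,f_+^2.$$

Since $j$ is even, $W$ is positive below and nonpositive above. Moreover, $W_+\le C_\nu/K$. With $c_0=1/(\nu(\nu-2))$, we have

$$1\le c_0j\le2,\qquad\Gamma'\Lambda'=-1,\qquad GW=c_0T^2D\ \text{ and }\ G\ge1\ \text{ for }0\le t\le r.\tag{4.1}$$

**Lemma 4.1.** *Let $p$ be below or on $\mathcal Z$, and let $\Delta\in\mathbb R^2$. Then*

$$h\le\frac{2\ell^2}\nu,\qquad E\le2\ell^2,\qquad|\Delta x|+|\Delta s|\le\frac{2\|\Delta\|_p}\ell\le3T\|\Delta\|_p,\tag{4.2}$$

$$W_+(p+\Delta)\le\big(W(p)+\nabla W(p)\cdot\Delta\big)_++C_\nu K^{-1}\|\Delta\|_p^2.\tag{4.3}$$

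*Proof.* By (3.2), either $D\ge\frac12$ or $\chi t_+\ge1$. In both cases $\ell^2\ge1/(2(1+t_+^2))$. This gives the bounds on $h$ and $E$, as well as $2/\ell\le3T$.

The gradient of $\Phi$ is a multiple of $(1-\omega',1+\omega')$ for some $|\omega'|\le|\omega|$. The Cauchy–Schwarz inequality therefore gives

$$(|\Delta x|+|\Delta s|)^2\le\frac{2(1+\omega'^2)}{1-\omega'^2}\|\Delta\|_p^2\le\frac4{\ell^2}\|\Delta\|_p^2.$$

If $\|\Delta\|_p\ge\frac1{12}$, then (4.3) follows from $W_+\le C_\nu/K$. Otherwise $|\Delta t|,|\Delta u|\le T/4$. Since $T\le\frac32r$ at $p$, the segment from $p$ to $p+\Delta$ stays in the region $\{T\le4r\}$, and $T\ge\frac34T(p)$ along it. In that region, the derivatives of order $i\le2$ of $D$, $h$, and $\Lambda$ are bounded by $C_\nu T^{-i}$ on each side of $t=0$. Thus $\nabla W$ is Lipschitz on the segment with constant $C_\nu K^{-1}T(p)^{-2}$. Taylor's formula and (4.2) prove (4.3). □

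**Proposition 4.1.** *Let $\nu\ge400$, and let $K$ be sufficiently large in terms of $\nu$. For every $p\in\mathbb R^2$ and every $p+\Delta\in\mathcal L(p)$,*

$$V(p+\Delta)\le V(p)-\tfrac12\eta(p)^2+C\nu^{-1/2}\|\Delta\|_p^2.\tag{4.4}$$

*Proof.* Write $p^+=p+\Delta$ and $\|\Delta\|=\|\Delta\|_p$. The Newton line and the norm depend continuously on $p$, so it suffices to treat $p\notin\mathcal Z$.

**Step 1: the term $W_+$ when $p$ is below.** The Newton equation is $\nabla g\cdot\Delta=1$, and

$$\eta^{-2}=g_xg_s=(g_1+g_2)^2-g_2^2\omega^2\ge g_1^2+g_2^2\ell^2.\tag{4.5}$$

As in (3.3), write $-\nabla W\cdot\Delta=W_1\Delta t+W_2(\Delta t-\omega\Delta u)$. We claim that

$$\tfrac12\eta^2\le W,\qquad\nabla W\cdot\Delta\le-\tfrac12\eta^2+C\nu^{-1}\|\Delta\|^2.\tag{4.6}$$

If $t\le0$, then $g_2=W_2=0$ and $g_1W_1=1$. Hence $\nabla W\cdot\Delta=-g_1^{-2}=-\eta^2$. Also $\eta\le C_\nu/K$ and $W\ge c_0/K$, so (4.6) holds.

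Let $t>0$, and put $\zeta=jT|h'|/E\le3jh/E$. Then

$$g_1=\frac{(\nu+\zeta)G}T,\quad W_1=\frac{(\nu-2+\zeta)W}T,\quad g_2=\chi\frac{jGD+E}{DE},\quad W_2=\chi W\frac{jD+E}{DE}.$$

Set

$$\psi=\frac{W_2}{g_2}=W\frac{jD+E}{jGD+E}\in[W/G,\,W].$$

The Newton equation gives

$$\nabla W\cdot\Delta=-\psi+(\psi g_1-W_1)\Delta t.\tag{4.7}$$

For the first term, (4.5), (4.1), (4.2), and $\chi T\ge2(1-D)$ yield

$$\frac\psi{\eta^2}\ge\frac WGg_1^2+W_2g_2\ell^2\ge c_0j\Big(D+\frac{\chi^2T^2\ell^2}E\Big)\ge D+2(1-D)^2\ge\frac78.\tag{4.8}$$

In particular, $\frac12\eta^2\le\psi\le W$.

For the second term, note that

$$0\le\psi G-W\le\frac{\psi GE}{jD+E},\qquad E(\nu+\zeta)\le jD+4jh.$$

It follows that

$$0\le\psi g_1-W_1=\frac{(\psi G-W)(\nu+\zeta)+2W}T\le\frac{\psi G}T\Big(3+\frac{4jh}{jD+E}\Big).$$

By (4.1), $\psi G^2/T^2\le c_0(jD+E)/j$. Using $h\le E$ and (4.2), we obtain

$$(\psi g_1-W_1)^2\le\psi c_0\big(18(D+E/j)+32jh\big)\le C\psi\ell^2/\nu.$$

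Since $|\Delta t|\le2\|\Delta\|/\ell$, the right side of (4.7) is at most

$$-\psi+C\sqrt{\psi/\nu}\,\|\Delta\|\le-\tfrac47\psi+C\nu^{-1}\|\Delta\|^2.$$

Together with (4.8), this proves (4.6). Inequality (4.3) now gives

$$W_+(p^+)\le W(p)-\tfrac12\eta^2+C\nu^{-1}\|\Delta\|^2.\tag{4.9}$$

**Step 2: the term $f_+^2$ when $p$ is below.** Put $\delta=1/(g_1+g_2)$ and $\theta=g_1\delta\le1$. The Newton equation becomes

$$\Delta t-\omega\Delta u=\delta-\theta\omega\Delta u.$$

We claim that

$$\theta\le4\ell^2,\qquad\theta|\omega|\le4\ell^2/\sqrt\nu.\tag{4.10}$$

Observe that $\omega^2\le1-D$. If $1-D\le1/\nu$, then $\ell^2\ge\frac34$ and the claim follows. Otherwise $t>0$, and the claim follows from

$$\theta\le\frac{g_1}{g_2}\le\frac{E(\nu+\zeta)}{j\chi T}\le\frac{E/\nu+3h}{2(1-D)}\le\frac{4\ell^2}{\nu(1-D)}.$$

By (4.5) and (4.10),

$$\delta^2=\eta^2\big(1-(1-\theta)^2\omega^2\big)\le\eta^2(\ell^2+2\theta)\le9\ell^2\eta^2.$$

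Also $\delta\chi\le D$ by (3.3). Hence $(2\chi+\delta)^2\le4\ell^2+\delta^2$, and so $2\chi+\delta\le2\ell(1+2\eta^2)$.

If $p^+$ is above, the arithmetic–geometric mean inequality and (3.2) give

$$2\ell\big(1+f(p^+)\big)\le(1-\omega)x^++(1+\omega)s^+\le2\chi+\delta+\theta|\omega\Delta u|.$$

Therefore $f_+(p^+)\le2\eta^2+4\nu^{-1/2}\|\Delta\|$. By (2.2) and (4.6), $\eta^2\le2\sqrt W\,\|\Delta\|\le C_\nu K^{-1/2}\|\Delta\|$. For large $K$, we conclude that

$$\sqrt\nu\,f_+(p^+)^2\le25\nu^{-1/2}\|\Delta\|^2.$$

Adding (4.9) proves (4.4) when $p$ is below.

**Step 3: $p$ is above.** Let $\bar p=p/(1+f)\in\mathcal Z$ and $b=\nabla v(p)\cdot\Delta$. Formula (3.5) implies

$$\eta^2\le5f^2,\qquad\Big(\frac{\Delta x}x\Big)^2+\Big(\frac{\Delta s}s\Big)^2\le\|\Delta\|_{\bar p}^2\le2\|\Delta\|^2,\qquad|b|\le\|\Delta\|.\tag{4.11}$$

Since $1+f$ is positively homogeneous, the Newton equation can be written as

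$$\nabla f(\bar p)\cdot(p^+-\bar p)=f+\nabla f(p)\cdot\Delta=\lambda(f-c'b).\tag{4.12}$$

Concavity of $f$ on the positive quadrant and $\lambda\le\frac12$ give

$$f_+(p^+)^2\le\tfrac12f^2+\tfrac12c'^2\|\Delta\|^2.$$

Let $\bar G=G(\bar p)$. At $\bar p$ we have $W=0$ and $\nabla W=-\alpha\nabla f$, where $\alpha=8c_0T^2/(t^2\bar G)\le18c_0/\bar G$. By (3.4) and $\lambda\le f/c$, the quantity in (4.12) is at least $-4j\bar Gf\|\Delta\|$. Hence

$$\nabla W(\bar p)\cdot(p^+-\bar p)\le144f\|\Delta\|.$$

Apply (4.3) at $\bar p$, and note that $\|p-\bar p\|_{\bar p}^2=2f^2$. We obtain

$$\begin{aligned}V(p^+)-V(p)&\le-\tfrac12\sqrt\nu f^2+144f\|\Delta\|+C_\nu K^{-1}(f^2+\|\Delta\|^2)\\&\le-\tfrac18\sqrt\nu f^2+C\nu^{-1/2}\|\Delta\|^2.\end{aligned}$$

Since $\nu\ge400$ and $\eta^2\le5f^2$, this is (4.4). □

### 4.2. Global and local quadratic convergence

Call (1.1) *strictly feasible* if its linear equation has a solution with $x,s>0$. For $w>0$, every solvable problem is strictly feasible.

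**Theorem 4.1.** *For each $\kappa\ge0$ there are parameters $\nu$ and $K$, depending only on $\kappa$, with the following property. Let (1.1) be strictly feasible, of any dimension, with $w>0$, and let Assumption 2.1 hold. Then (1.1) has a unique solution $z^*$, Algorithm 3.1 converges to $z^*$ from every starting point, and*

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2).$$

*Proof.* Choose an even $\nu\ge400$ so that the coefficient $C\nu^{-1/2}$ in (4.4) is at most $1/(4+8\kappa)$. Then choose $K$ as in Proposition 4.1.

Every $z^k$ with $k\ge1$ satisfies the linear equation, so (2.1) applies to all later steps. Put $\Delta_i^k=p_i^{k+1}-p_i^k$. Summing (2.2) with weights $w_i$ gives

$$\sum_iw_i\|\Delta_i^k\|_{p_i^k}^2\le(1+2\kappa)\sum_iw_i\eta(p_i^k)^2.$$

Since $p_i^{k+1}\in\mathcal L(p_i^k)$, Proposition 4.1 yields

$$\sum_iw_iV(p_i^{k+1})\le\sum_iw_iV(p_i^k)-\frac14\sum_iw_i\eta(p_i^k)^2,\qquad k\ge1.\tag{4.13}$$

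As $V\ge0$, it follows that $\eta(p_i^k)\to0$ and $\|\Delta_i^k\|_{p_i^k}\to0$, and that $f_+(p_i^k)$ is bounded.

We next bound the iterates. For large $k$, all steps satisfy $\|\Delta_i^k\|_{p_i^k}\le\frac1{12}$. For such a step there are three cases.

- If $t\le0$, then $\Delta t=1/g_1>0$.
- If $0<t\le r$, then $t+\Delta t\ge-\frac14$ by (4.2).
- If $t>r$, then the new pair is positive by (4.11).

Thus $t$ is bounded below along each sequence of pairs. For some $M>0$, all pairs $(x_i^k,s_i^k)$ therefore lie in

$$\mathcal Y=\{(x,s):x+s\ge-M,\ x_+s_+\le M\}.$$

Let $(\bar x,\bar s,\bar y)$ be strictly feasible, and set $\pi_i(x,s)=(x-\bar x_i)(s-\bar s_i)$. If $(x,s)$ tends to infinity in $\mathcal Y$, then $\max\{x,s\}\to\infty$. For large $x$ we have $s\le M/x\le\bar s_i/2$, so $\pi_i\le-(x-\bar x_i)\bar s_i/2$. The case of large $s$ is symmetric. Hence $\pi_i$ is bounded above on $\mathcal Y$ and tends to $-\infty$ at infinity.

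Apply (2.1) to the difference between $z^k$ and the strictly feasible point. It shows that each $\pi_i(x_i^k,s_i^k)$ is also bounded below. Therefore $(x^k,s^k)$ is bounded, and so is $y^k$ by the rank condition.

At any accumulation point, $\eta(p_i)=0$ for all $i$, so that point solves (1.1). Two solutions satisfy $(x_i-x_i')(s_i-s_i')=-w_i(x_i-x_i')^2/(x_ix_i')$, and hence coincide by Assumption 2.1. Thus $z^k\to z^*$. Finally, $\Psi'$ is locally Lipschitz and nonsingular, so the classical local theorem for Newton's method gives the quadratic rate. □

**Corollary 4.1.** *In Theorem 4.1, fix $n$, $w$, $\kappa$, and a bound on the norms of $(x^0,s^0)$ and $(x^*,s^*)$. There is an index $k_0$, independent of $P,Q,R,a$, such that*

$$\|(x^k,s^k)-(x^*,s^*)\|\le2^{-2^{k-k_0}},\qquad k\ge k_0.$$

*Proof.* The iterates $(x^k,s^k)$ depend only on $(x^0,s^0)$, on $(x^*,s^*)$, and on the $n$-dimensional space of feasible directions $(\Delta x,\Delta s)$. Each iterate depends continuously on these data. The subspaces satisfying (2.1) form a closed subset of the Grassmannian, so the data range over a compact set.

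By Theorem 3.1, a local estimate $\varepsilon_{k+1}\le L\varepsilon_k^2$ for the errors holds with a uniform constant $L\ge1$ and a uniform radius. The time needed to enter a fixed small open ball about the solution is finite and upper semicontinuous in the data. It is therefore bounded. □

**Remark 4.1.** The parameters are very large, and progress away from the solution can be extremely slow. For example, a pair with $t\le0$ increases $t$ by at most $C_\nu/K$ per step. Algorithm 3.1 is not proposed as a practical solver.

## 5. Counterexamples

At zero weight, the Newton line of a point on a positive half-axis is the whole axis. Motion along it has $\Delta x\Delta s=0$, so (2.1) does not restrain it. We turn this observation into cycles.

A *chain* is a sequence of nonzero points $p^k=(x^k,s^k)\in\mathbb R^2$ with $p^{k+1}\in\mathcal L(p^k)$. For an $N$-periodic sequence, write $\hat x(\vartheta)=\sum_{k\bmod N}x^ke^{-\mathrm ik\vartheta}$, where $\vartheta\in\frac{2\pi}N\mathbb Z$. Cyclic symmetry has been used before to build counterexamples for Newton methods [15] and for the heavy-ball method [16].

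**Lemma 5.1.** *Suppose that $\nabla\phi$ is nonnegative and nonzero at the points of an $N$-periodic chain, and that*

$$\operatorname{Re}\big(\hat x(\vartheta)\overline{\hat s(\vartheta)}\big)>0\qquad\text{for all }\vartheta\not\equiv0.\tag{5.1}$$

*Then the cyclic shifts of the chain form an orbit of the undamped Newton method for a positive-definite LCP. If $\phi(x,s)=\phi(s,x)$, the shifts of the chain and of its mirror image form an orbit for a symmetric positive-definite LCP of order $2N$.*

*Proof.* Let $\mathbf x^k_i=x^{k+i}$ and $\mathbf s^k_i=s^{k+i}$. Let $B$ be the circulant matrix with symbol $\hat s/\hat x$ at nonzero frequencies and any value $\beta>0$ at zero. It is real, and it is positive definite by (5.1). The vector $q=\mathbf s^0-B\mathbf x^0$ has equal entries, so $\mathbf s^k=B\mathbf x^k+q$ for all $k$.

Thus $(\mathbf x^{k+1},\mathbf s^{k+1})$ solves the Newton equations at $(\mathbf x^k,\mathbf s^k)$. The solution is unique, because a null vector has $\Delta x_i\Delta s_i\le0$ for all $i$ and $\Delta s=B\Delta x$.

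In the symmetric case, put $\xi=(\hat x,\hat s)^\top$ and $\upsilon=(\hat s,\hat x)^\top$, so that $\upsilon^*\xi>0$. The BFGS formula

$$I-\frac{\xi\xi^*}{\xi^*\xi}+\frac{\upsilon\upsilon^*}{\upsilon^*\xi}$$

gives a Hermitian positive-definite matrix mapping $\xi$ to $\upsilon$. Use it as the symbol of a block circulant matrix, with $\beta I$ at frequency zero. Opposite frequencies have conjugate symbols, so this matrix is real and symmetric. The rest is unchanged. □

### 5.1. Zero weight

**Theorem 5.1.** *Let $\phi$ be a regular complementarity function for weight zero. There are a positive-definite LCP and a starting point, which is not a solution, such that either the Newton matrix at that point is singular or the undamped Newton iterates are periodic. No pair of these points equals $(0,0)$. If $\phi$ is symmetric, the matrix can be chosen symmetric.*

*Proof.* If $\phi_x+\beta\phi_s=0$ at some $p\ne0$ for some $\beta>0$, then a scalar problem $s=\beta x+q$ gives the first alternative. Otherwise, on the connected set $\mathbb R^2\setminus\{0\}$, the gradient is nonzero and its entries never have opposite signs. After changing the sign of $\phi$, we may assume $\nabla\phi\ge0$.

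For $0<x<x'$, the function $s\mapsto\phi(x',s)-\phi(x,s)$ is nonnegative and vanishes at $s=0$. Hence $\phi_s(x,0)$ is a positive constant for $x>0$, which we normalize to one. Likewise $\phi_x(0,1)>0$. Comparing with $\phi(1,s)$ and $\phi(x,1)$, we find $c_1>0$ such that

$$\phi(x,s)\le c_1\min\{x,s\}\quad\text{near the origin whenever }\min\{x,s\}<0.\tag{5.2}$$

**Step 1: Newton lines near the origin.** Write lines as $\alpha x+(1-\alpha)s=b$ with $0\le\alpha\le1$. Suppose $p=\lambda(\xi+o(1))$ with $\lambda\downarrow0$ and $\min\{\xi_1,\xi_2\}<0$. Semismoothness and (5.2) give

$$\nabla\phi(p)\cdot\xi\le c_1\min\{\xi_1,\xi_2\}+o(1).$$

The gradients are therefore bounded away from zero, and $\mathcal L(p)$ has offset $b=o(\lambda)$. They are also bounded above. Hence every limit $\alpha'$ of the coefficients of $\mathcal L(p)$ satisfies

$$\alpha'\xi_1+(1-\alpha')\xi_2\le c_2\min\{\xi_1,\xi_2\},\tag{5.3}$$

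where $c_2\in(0,1)$ depends only on $\phi$.

**Step 2: a chain with one dominant value of $s$.** In this step, all chains are finite and start on the negative $x$-axis. The *size* of a chain $p^{-l},\dots,p^0$ is $\sum_k2^{-k}|p^k|$. We construct $A>0$ and a sequence of chains with the following properties.

- We have $\varepsilon:=-s^0\downarrow0$ and $|x^0|\le A/4$.
- The part preceding $p^0$ has size $o(\varepsilon)$.
- The line $\mathcal L(p^0)$ is not vertical and contains a point $(A,s^1)$ with $|s^1|\le\varepsilon/8$.

Suppose first that the following condition holds.

(∗) There is a sequence of chains whose last Newton lines $s=b-dx$ satisfy $0<d\to0$, with both $b$ and the size equal to $o(d)$.

On the part $1\le x\le2$ of such a line, $\phi=s+o(d)$ and $\phi_s=1+o(1)$ uniformly. The mean value theorem gives a point $p^0$ of this part with $\phi_x-d\phi_s=-d+o(d)$. Thus $\phi_x(p^0)=o(d)$. Append $p^0$ and take $A=8$. Then $\varepsilon$ is of order $d$ and $s^1=o(d)$, as required.

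Now suppose that (∗) fails. Call $\alpha>0$ *attainable* if the line $\alpha x+(1-\alpha)s=0$ is a limit of last Newton lines of chains whose sizes tend to zero. Attainable values exist, by (5.3) with $\xi=(-1,0)$. Their infimum $\alpha_0$ is positive, since otherwise a diagonal sequence satisfies (∗).

Choose an attainable $\alpha$ with $(1-c_2)\alpha<\alpha_0$. To each associated chain, append the point $p^0$ of its last Newton line with $x-s=\lambda$. Let $\lambda\downarrow0$ so slowly that the preceding size and offset are $o(\lambda)$. Then

$$p^0=\lambda\big((1-\alpha,-\alpha)+o(1)\big).$$

By (5.3), every limiting coefficient of $\mathcal L(p^0)$ is at most $(1-c_2)\alpha$. It is not attainable, so it is zero. Hence $\mathcal L(p^0)$ has the form $s=b-dx$ with $d\to0$ and $b=o(\lambda)$. The ratio $d/\lambda$ is bounded, since otherwise a subsequence satisfies (∗). A sufficiently small fixed $A$ now gives all three properties.

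Continue these chains by $p^k=(A,s^k)$ for $k\ge1$. Since $s^{k+1}=O((s^k)^2)$, we have $\sum_{k\ge2}k|s^k|=o(\varepsilon)$. As $\frac12\cdot\frac78>\frac14\cdot\frac98$, we can fix one chain, and then a small $A_0\in(0,A)$, such that

$$\frac{A-A_0}2\Big(-s^0-\sum_{k\ne0}|2k-1||s^k|\Big)>\sum_{k=-l}^0|x^k-A_0|\ \sum_k|s^k|.\tag{5.4}$$

We call it the reference chain.

**Step 3: closing the chain.** For large $N$, let $\tilde x^k=A_0+(A-A_0)(1-k/N)$ for $1\le k\le N$, extended periodically. Start from $p^{-l-1}=(\tilde x^{-l-1},\varsigma)$ with $|\varsigma|\le1/N$. Choose each later point on the preceding Newton line as follows.

- For $-l\le k\le0$, use the value of $x-s$ from the reference chain.
- For $1\le k\le N-l-1$, use $x=\tilde x^k$.

The first Newton line tends to $\mathcal L(A_0,0)=\{s=0\}$. Hence, for each fixed $k$, the point $p^k$ tends to its reference value as $N\to\infty$, uniformly in $\varsigma$.

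For $A_0\le x\le A$ and small $|s|$, we have $\phi_x=O(|s|)$ and $\phi-s\phi_s=O(s^2)$. A step of the second kind from such a point therefore satisfies

$$|s^{k+1}|=O\big(|s^k|(|s^k|+1/N)\big).$$

So, from an index independent of $N$, each step at least halves $|s^k|$. For large $N$, the map $\varsigma\mapsto s^{N-l-1}$ is thus a continuous self-map of $[-1/N,1/N]$. A fixed point gives an $N$-periodic chain with $s^k=O(2^{-k})$, uniformly in $N$. By dominated convergence, (5.4) holds for this chain when $N$ is large, with $|x^k-\tilde x^k|$ in place of $|x^k-A_0|$.

**Step 4: verification of (5.1).** At a nonzero frequency, the transform of $\tilde x$ is $(A-A_0)/(e^{\mathrm i\vartheta}-1)$. Its contribution to (5.1) is

$$(A-A_0)\sum_ks^k\frac{\sin((k-\frac12)\vartheta)}{2\sin(\vartheta/2)}\ \ge\ \frac{A-A_0}2\Big(-s^0-\sum_{k\ne0}|2k-1||s^k|\Big).$$

The contribution of $x-\tilde x$ has absolute value at most $\sum_{k=-l}^0|x^k-\tilde x^k|\sum_k|s^k|$. Thus (5.1) holds, and Lemma 5.1 gives the cycle. Every point of the cycle has the negative component $s^0$, so none is a solution. □

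A positive-definite LCP is monotone and solvable. Theorems 4.1 and 5.1 therefore answer the question of the introduction.

**Corollary 5.1.** *Let $w\ge0$ be a scalar. The following are equivalent.*

1. *There is a regular complementarity function for $w$ whose undamped Newton method is well defined and converges to a solution from every start, on every solvable monotone LWCP with all weights equal to $w$.*
2. *$w>0$.*

### 5.2. The family (1.2) and the NBB algorithm

We recall the relevant part of NBB [2, Algorithm 3.1]. It uses $z=(\mu,x,s)$, $H(z)=(\mu,F(x,s),\varphi(\mu,x,s))$, and $M=\frac12\|H\|^2$, where componentwise

$$\varphi=(1+\mu)(x+s)-\sqrt{(1+\mu)^2[(x-s)^2+2\tau xs]+(4-2\tau)w+2\mu^2}.$$

Its parameters satisfy $\gamma,\sigma\in(0,1)$, $\gamma\le\mu_0$, and $\bar\sigma:=1-\sigma(2-\sqrt2\gamma)>0$. The direction solves $H'\Delta z=-H+\gamma\min\{1,C_k\}e_1$. The full step is accepted if $M(z^k+\Delta z)\le\bar\sigma C_k$. The reference values, taken from [4], are $C_0=M(z^0)$ and

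$$C_{k+1}=C_k-\frac{C_k-M(z^{k+1})}{M(z^{k+1})+1}.\tag{5.5}$$

**Theorem 5.2.** *Fix $\tau\in[0,2)$ and admissible NBB parameters. There are a symmetric positive-definite matrix $B$, a vector $q$, and $c>0$ such that the following holds for $F=Bx+\rho q-s$, every fixed weight vector $w\ge0$, and all sufficiently large $\rho$.*

1. *The undamped Newton method for $\phi_{\tau,w}$ stays away from the solution for an open set of starting points.*
2. *From some starting point of norm $O(\sqrt\rho)$, NBB accepts the full step and has $\|H(z^k)\|\ge c\rho$ for all $k\le c\rho^2$.*

*Proof.* Let $\phi=\phi_{\tau,0}$. For $\tau>0$, this function is regular and symmetric, and its gradient is nonnegative and nonzero. The proof of Theorem 5.1 supplies a periodic chain. For $\tau=0$, we have $\phi=2\min\{x,s\}$ and use the chain $(-1,0),(0,-1),(2,0)$. Its points avoid the diagonal, and the left side of (5.1) equals $\frac12$.

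Apply the symmetric case of Lemma 5.1. Let $\phi_0>0$ be the norm of the complementarity residual on the cycle, which does not depend on $\beta$. The mean of $x^k$ is nonzero for both chains, so $\|q\|\to\infty$ as $\beta\to\infty$. After fixing $N$, we choose $\beta$ with $\bar\sigma\|q\|^2>32\phi_0^2$.

We show that the cycle attracts. By homogeneity, $\mathcal L(p)$ passes through the origin and depends only on the polar angle of $p$. The Newton map $\mathcal N$ therefore factors through the polar angles of the pairs. Near the cycle, each new angle equals $\Theta(\text{old angle})$ plus a constant, where $\Theta$ is the polar angle of $\nabla\phi$. Hence every nonzero eigenvalue of the derivative of $\mathcal N^N$ equals the product of $\Theta'$ along the chain.

For $\tau=0$, this product vanishes. For $\tau>0$, the smooth function $\Theta$ attains its maximum $\pi/2$ at angle zero, so $\Theta'(0)=0$. Since $s^k=O(2^{-k})$ and $x^k\ge A_0$ for $k\ge1$, the product tends to zero as $N\to\infty$. We fix $N$ so that its modulus is less than one. The cycle then has arbitrarily small compact neighborhoods $U$ with $\mathcal N(U)\subset\operatorname{int}U$.

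As $\rho\to\infty$, we have, in $C^1$ near $U$,

$$\rho^{-1}\phi_{\tau,w}(\rho\,\cdot)\to\phi,\qquad\rho^{-1}\varphi(\gamma,\rho\,\cdot)\to(1+\gamma)\phi.$$

For large $\rho$, both Newton maps therefore send $\rho U$ into itself. This proves (1). Moreover, for small $U$, every point with $\mu=\gamma$, $F=0$, and $(x,s)\in\rho U$ satisfies

$$\tfrac14\phi_0^2\rho^2\le M\le4\phi_0^2\rho^2.\tag{5.6}$$

For (2), start NBB at $(x^0,s^0)=\sqrt\rho\,(\mathbf x^0,\mathbf s^0)$. Then $C_0=(\frac12+o(1))\|q\|^2\rho^2$. At the first full trial point, the linearized complementarity equations read

$$\varphi_xx_i^++\varphi_ss_i^+=O(\sqrt\rho),$$

and their coefficients tend to $(1+\mu_0)\nabla\phi(\mathbf x_i^0,\mathbf s_i^0)$. After division by $\rho$, the trial point thus tends to $(\mathbf x^1,\mathbf s^1)$. In particular, it lies in $\rho U$, with $\mu=\gamma$ and $F=0$.

While $C_k\ge C_0/2$, we have $C_k\ge1$ and $\bar\sigma C_k>4\phi_0^2\rho^2$. By induction, each full trial has $\mu=\gamma$, lies in $\rho U$, satisfies (5.6), and is accepted. By (5.5), such a step lowers $C_k$ by at most $4C_0/(\phi_0^2\rho^2)$. At least $\phi_0^2\rho^2/8$ steps are therefore taken before $C_k<C_0/2$, and (5.6) gives the residual bound. □

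This is consistent with [2, Corollary 4.3], by which NBB eventually converges quadratically on these problems. The delay is exponential in the number of digits of $\rho$, and the Barzilai–Borwein factor is never used during it.

## 6. Conclusions and outlook

For solvable monotone linear problems, a regular complementarity function can replace every globalization device precisely when the weight is positive. The proof rests on the planar inequality (4.4), which is why the function does not depend on the dimension or the conditioning. The family (1.2) has no such property, and its cycles can delay NBB for $\Omega(\rho^2)$ iterations.

Three questions remain open. We do not know whether a function as in Theorem 4.1 can have an iteration bound polynomial in $n$ and the logarithm of the data. We also do not know whether one function can serve all $\kappa$. Finally, the dimension in Theorem 5.1 depends on $\phi$, and it would be useful to decide whether a fixed dimension suffices.
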